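# The exponential cost of accuracy in random projections for Bayesian $\ell_p$ regression, $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Geppert, Ickstadt, Munteanu, Quedenfeld and Sohler showed that a random projection to $O(d/\varepsilon^2)$ rows preserves the posterior of a Gaussian linear model with $d$ coefficients in Wasserstein distance. They proposed extending the method to $\ell_p$ regression. We show that for every fixed $1\le p<2$ such an extension has exponential cost in the accuracy. Suppose that the $\ell_p$ likelihood is evaluated on an oblivious linear sketch, $\varepsilon$ is small, $d\ge\varepsilon^{-2}$ and the number of observations is large. Then relative Wasserstein error $\varepsilon$ requires $d\,e^{\Omega(1/\varepsilon^2)}$ rows, even for a flat prior and data without residual. For this prior and such data, a $p$-stable sketch with $d\log^2(2d)\,e^{O(1/\varepsilon^2)}$ rows attains error $\varepsilon$ in the coordinates that standardize the posterior. For $1<p<2$ and a flat prior we also prove a residual-dependent bound for arbitrary responses, using $(d/\varepsilon)^{O(1/\varepsilon^2)}$ rows. The upper bounds rely on the recent proof of the Kannan–Lovász–Simonovits conjecture. The lower bound does not.

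## 1 Introduction

We study the following scheme for Bayesian regression on data $[X,Y]\in\mathbb R^{n\times(d+1)}$. A matrix $\Pi\in\mathbb R^{k\times n}$ is drawn independently of the data, and the unchanged statistical model is fitted to the sketch:

$$[X,Y]\ \longrightarrow\ [\Pi X,\Pi Y]\ \longrightarrow\ \text{posterior of }\beta\text{ given }[\Pi X,\Pi Y].$$

For standard Gaussian errors and a flat prior, Geppert et al. (2015, Lemma 8) show that $k=O(d/\varepsilon^2)$ rows bring the two posteriors within Wasserstein distance

$$\mathcal W_2^2\le \frac{\varepsilon^2}{\sigma_{\min}^2(X)}\min_\beta\|X\beta-Y\|_2^2+\varepsilon^2\operatorname{tr}\big((X^TX)^{-1}\big).\tag{1}$$

Their Theorem 11 adds Gaussian priors. The first term pays for the location of the posterior and the second for its shape. They name $\ell_p$ regression, with likelihood $\exp(-\|X\beta-Y\|_p^p)$, as a direction for extending the method. The range $1\le p<2$ includes Laplace errors and is the one used for robustness.

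We determine how well the shape can be preserved in this range. To isolate it, take a flat prior and let $Y$ lie in the column space of $X$. Then (1) says that the distance is at most $\varepsilon$ times the root mean square radius of the posterior, with $\varepsilon=O(\sqrt{d/k})$. For $1\le p<2$, we prove that the best relative error over all oblivious sketches, in standardized coordinates, is

$$\Theta\left(\frac1{\sqrt{\log(k/d)}}\right)\qquad\text{whenever } Cd\log^2(2d)\le k\le e^{cd}\text{ and }n\ge k^C .$$

Here $c,C>0$ depend only on $p$. The hard instances have isotropic posteriors, so the lower bound also holds in the Euclidean metric of (1). It excludes an analogue of (1) with $k=\operatorname{poly}(d/\varepsilon)$, whatever residual term is allowed, provided that this term vanishes with the residual.

The upper bound is nearly linear in $d$ for fixed $\varepsilon$. In contrast, oblivious $\ell_p$ subspace embeddings of bounded distortion need superpolynomially many rows. The posterior can therefore be preserved by sketches far too small to have the embedding property from which (1) was derived. For $1<p<2$ we also treat arbitrary $Y$, again under a flat prior, with a larger sketch whose size is still independent of $n$.

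## 2 Background and Related Work

The closest work is Geppert et al. (2015). Munteanu (2018) discusses $p$-generalized normal errors by way of $\ell_p$ subspace embeddings, a route that inherits the distortion of the embedding. Guhaniyogi and Scheffler (2021) study sketched Gaussian regression with shrinkage priors.

Stable sketches go back to Indyk (2006). They were applied to regression by Sohler and Woodruff (2011) and Meng and Mahoney (2013). Wang and Woodruff (2019) proved that for $1\le p<2$ and large $n$, oblivious subspace embeddings have distortion $\Omega(d^{1/p}/\log^{2/p}k)$. Constant distortion thus needs $k=e^{\Omega(\sqrt d)}$. For $p=1$, Li et al. (2021) achieve distortion $1+\varepsilon$ with $e^{\tilde O(d/\varepsilon)}$ rows, and Munteanu et al. (2023) obtain a $(1+\varepsilon)$-approximate minimizer with $(d\log n/\varepsilon)^{O(1/\varepsilon)}$ rows.

These results do not settle our question. One distorted direction defeats an embedding but may hardly affect a posterior. On the other hand, any rank-preserving sketch finds the exact minimizer on our hard instances. From Wang and Woodruff we take the idea of testing a sketch with random sparse columns at many scales. We add an argument that turns dilated columns into a loss of posterior variance in many directions.

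The Gaussian mixture representation of $e^{-|x|^p}$ is classical (West, 1987). Eskenazis et al. (2018) and Barthe and Klartag (2019) use it for sections of $\ell_p$ balls. Our Lemma 4 says that the posterior covariance solves, up to constants, the equation defining Lewis weights (Lewis, 1978; Cohen and Peng, 2015). The leave-one-out argument in Section 4.3 follows the cavity method of statistical physics.

## 3 Preliminaries

### 3.1 General notation

Fix $p\in[1,2)$. Constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p$. For symmetric matrices, $\lesssim$ and $\asymp$ refer to the positive semidefinite order. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Throughout, $k\ge d$ and

$$L=\log(ek/d).$$

### 3.2 Bayesian regression

The prior is flat, and the error scale is known and normalized. For a matrix $M$ of full column rank $d$, let $\pi_{M,y}$ have density proportional to $\exp(-\|M\beta-y\|_p^p)$. Put $\pi_M=\pi_{M,0}$ and $\Sigma_M=\operatorname{Cov}(\pi_M)$. If $Y=X\gamma$, both $\pi_{X,Y}$ and $\pi_{\Pi X,\Pi Y}$ are translates by $\gamma$ of the posteriors for $Y=0$. Let $\varsigma^2$ be the variance of the density proportional to $e^{-|x|^p}$ on $\mathbb R$.

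We use the following facts.

**(F1)** Marginals of log-concave densities are log-concave. An isotropic log-concave density in dimension one or two satisfies $c\mathbf 1_{\{|x|\le c\}}\le f(x)\le Ce^{-c|x|}$. Every real log-concave variable satisfies $(\mathbb Ez^4)^{1/4}\lesssim\mathbb E|z|$ (see Brazitikos et al., 2014).

**(F2)** For $\mu\propto e^{-V}$ with $V$ smooth and $\nabla^2V\succ0$, the Cramér–Rao and Brascamp–Lieb (1976) inequalities give
$$(\mathbb E_\mu\nabla^2V)^{-1}\preceq\operatorname{Cov}(\mu)\preceq\mathbb E_\mu(\nabla^2V)^{-1}.$$
We apply them with $\psi_\delta(x)=(x^2+\delta)^{p/2}$ in place of $\psi(x)=|x|^p$ and let $\delta\to0$.

**(F3)** For $\mu\propto e^{-V}$ with $V$ convex and $C^1$, and any absolutely continuous $\nu$, there is a coupling $x\sim\mu$, $y\sim\nu$ with
$$\mathbb E[V(y)-V(x)-\nabla V(x)\cdot(y-x)]\le \mathrm{KL}(\nu\,|\,\mu)$$
(Bobkov and Ledoux, 2000; Cordero-Erausquin, 2015, Proposition 1).

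### 3.3 Norms and metrics

Let $\mathcal W_2$ be the quadratic Wasserstein distance for $|\cdot|$, and let $\mathcal W_X$ be the one for the norm $|\Sigma_X^{-1/2}\,\cdot\,|$. Thus $\mathcal W_2^2\le\|\Sigma_X\|\,\mathcal W_X^2$. If $\Pi X$ loses rank, the sketched posterior is improper and we call the distance infinite.

**Definition 1.** A random $\Pi\in\mathbb R^{k\times n}$ has *shape error at most $\varepsilon$* if, for every $X\in\mathbb R^{n\times d}$ of rank $d$,
$$\mathbb P\big(\mathcal W_X^2(\pi_X,\pi_{\Pi X})\le\varepsilon^2d\big)\ge1/2 .$$

Bizeul, Klartag and Lehec (2026, Theorem 1.1) proved the Kannan–Lovász–Simonovits conjecture: the Poincaré constant of every log-concave $\mu$ satisfies $C_P(\mu)\lesssim\|\operatorname{Cov}\mu\|$. See also Balasubramanian and Kasiviswanathan (2026). We use this only in the next lemma. The earlier bound of Klartag (2023) would cost a factor $\log(2d)$ in Theorems 10 and 13.

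**Lemma 2.** Let $V,V'$ be convex and both of order $|\beta|^p$ at infinity. Let $\pi_t\propto e^{-(1-t)V-tV'}$ and $F(t)=\log\int e^{-(1-t)V-tV'}$. Then
$$\mathcal W_2(\pi_0,\pi_1)\lesssim\sup_{0\le t\le1}\|\operatorname{Cov}\pi_t\|^{1/2}\int_0^1\sqrt{F''(t)}\,dt .$$

*Proof.* Liu (2020, Theorem 1.1) shows that $\mathcal W_2^2(\nu,\mu)\le2C_P(\mu)\chi^2(\nu\,|\,\mu)$. For log-concave $\mu$ this gives $\mathcal W_2^2(\nu,\mu)\lesssim\|\operatorname{Cov}\mu\|\,\chi^2(\nu\,|\,\mu)$. The smoothness assumed there is removed by convolving both measures with a small Gaussian. The function $F$ is smooth on a neighborhood of $[0,1]$, and
$$\chi^2(\pi_{t+s}\,|\,\pi_t)=e^{F(t+2s)-2F(t+s)+F(t)}-1=s^2F''(t)+o(s^2)$$
uniformly in $t$. Apply the triangle inequality along finer and finer partitions. ∎

### 3.4 Random projections

Let $S\in\mathbb R^n$ have independent entries with characteristic function $e^{-|x|^p}$. For every $\zeta$ with $\|\zeta\|_p=1$, the variable $S\cdot\zeta$ has the same law as one entry. Its tail is

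$$\mathbb P(|S\cdot\zeta|^p>u)=\kappa/u+O(u^{-2})\tag{2}$$

for a constant $\kappa=\kappa(p)>0$ (Zolotarev, 1986). For $k/d$ large, define $\ell\ge1$ and $\lambda$ by

$$e^\ell/\ell=\kappa k/d,\qquad \lambda=\frac1{\kappa k\ell}=\frac{e^{-\ell}}d .$$

Then $\ell=L+\log\ell+O(1)\asymp L$. The *stable sketch* has rows $\lambda^{1/p}S^1,\dots,\lambda^{1/p}S^k$, where the $S^i$ are independent copies of $S$.

**Lemma 3.** Let $N$ be a seminorm on $\mathbb R^n$ within a constant factor of a Euclidean seminorm, and let $v=\sum_jN(e_j)^p>0$. For some $\alpha=\alpha(p)>0$ and all $u\ge1$,
$$\mathbb P(N(S)^p>uv)=\kappa/u+O(u^{-1-\alpha}).$$
Consequently, if $0<x\le1$ and $a=xN(S)^p/v$, then
$$\mathbb E\min(a,1)=x\big(\kappa\log(1/x)+O(1)\big),\qquad\mathbb E\min(a,1)^2\lesssim x.\tag{3}$$

*Proof.* We may assume that $v=1$ and $r=u^{1/p}$ is large. Put $\eta=(2-p)/9$. Call a term $S_je_j$ large if its seminorm exceeds $r^{2/3}$. By (2), there are two or more large terms with probability $O(r^{-4p/3})$.

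The remaining terms are independent and symmetric. Comparing with the Euclidean seminorm shows that their sum has second moment $O(r^{2(2-p)/3})$. Its seminorm therefore exceeds $r^{1-\eta}$ with probability $O(r^{-p-\eta})$.

Outside these two events, $N(S)$ is within $r^{1-\eta}$ of $\max_jN(S_je_j)$. By (2) and Bonferroni's inequalities, this maximum exceeds $r'$ with probability $\kappa r'^{-p}+O(r'^{-2p})$. Take $r'=r\pm r^{1-\eta}$. Integrating the tail gives (3). ∎

We also need two standard sampling bounds.

**(F4)** If independent positive semidefinite $d\times d$ matrices have norm at most $T$ and their sum has mean $\succeq mI$, then the sum is $\succeq mI/2$ with probability at least $1-de^{-m/(8T)}$ (Tropp, 2012).

**(F5)** For a class of sets of VC dimension $O(d)$ and $k$ independent samples, with probability $0.99$ every set in the class has empirical probability at least $P-\sqrt{\gamma P}$. Here $P$ is its true probability and $\gamma=Cd\log(k)/k$ (Anthony and Shawe-Taylor, 1993).

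## 4 Theory

### 4.1 The covariance of the likelihood

We first need a substitute for the Gaussian formula $(M^TM)^{-1}$. Let $m_i$ be the rows of $M$. Write $\Sigma=\Sigma_M$ and

$$\sigma_i^2=m_i^T\Sigma m_i,\qquad Q=\sum_i\sigma_i^{p-2}m_im_i^T .$$

Zero rows are omitted from sums of this kind.

**Lemma 4.** $Q\asymp\Sigma^{-1}$. In particular, $\sum_i\sigma_i^p=\operatorname{tr}(Q\Sigma)\asymp d$.

*Proof.* Let $s_i>0$ be independent with $\mathbb Ee^{-us_i}=e^{-(2u)^{p/2}}$, so that $e^{-|x|^p}=\mathbb Ee^{-s_ix^2/2}$. For $f\ge0$,
$$\mathbb E[s_if(s_i)]=c\int_0^\infty\mathbb Ef(s_i+r)\,r^{-p/2}\,dr.\tag{4}$$
Indeed, for $f(s)=e^{-us}$ this follows by differentiating the Laplace transform, and Laplace transforms determine measures.

Put $B=(\sum_is_im_im_i^T)^{-1}$ and $b_i=m_i^TBm_i$. Let $\tilde{\mathbb E}$ denote expectation after reweighting by $(\det B)^{1/2}$ and normalizing. Then $\pi_M$ is the corresponding mixture of the Gaussians with covariance $B$, and $\Sigma=\tilde{\mathbb E}B$.

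Increasing $s_i$ by $r$ divides both $m_i^TBv$ and $\det B$ by $1+rb_i$. Since $\int_0^\infty r^{-p/2}(1+rb)^{-5/2}dr$ is a constant multiple of $b^{p/2-1}$, identity (4) gives
$$v^T\Sigma v=\sum_i\tilde{\mathbb E}\big[s_i(m_i^TBv)^2\big]=c\sum_i\tilde{\mathbb E}\big[(m_i^TBv)^2b_i^{p/2-1}\big]\ge c\sum_i(m_i^T\Sigma v)^2\sigma_i^{p-2}.$$
The last step uses Cauchy–Schwarz and $\tilde{\mathbb E}b_i^{1-p/2}\le\sigma_i^{2-p}$. Thus $\Sigma Q\Sigma\lesssim\Sigma$.

Conversely, let $z$ be symmetric and log-concave with variance $\sigma^2$. By (F1), integration by parts and $|\psi_\delta'(x)|\le p|x|^{p-1}$,
$$\mathbb E\psi_\delta''(z)\lesssim\sigma^{-1}\int\psi_\delta''(x)e^{-c|x|/\sigma}dx\lesssim\sigma^{p-2}.$$
Now (F2) gives $\Sigma^{-1}\lesssim Q$. ∎

Let $M^{(j)}$ be $M$ with column $j$ deleted.

**Lemma 5.** The matrix $\Sigma_{M^{(j)}}^{-1}$ is comparable to $\Sigma^{-1}$ with row and column $j$ deleted. If $\rho_i$ denotes the quantity $\sigma_i$ computed for $M^{(j)}$, then
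$$\sigma_i^2\asymp\rho_i^2+u_i^2,\qquad u=M\Sigma e_j/\sqrt{\Sigma_{jj}} .$$

*Proof.* The measure $\pi_{M^{(j)}}$ is $\pi_M$ conditioned on $\beta_j=0$. For $a$ not parallel to $e_j$, the variable $a\cdot\beta-(a^T\Sigma e_j/\Sigma_{jj})\beta_j$ is uncorrelated with $\beta_j$. Its variance is $a^T\Sigma a-(a^T\Sigma e_j)^2/\Sigma_{jj}$. Applying (F1) to the standardized pair shows that conditioning on $\beta_j=0$ changes this variance by at most a constant factor. The first claim follows from the Schur complement formula, and the second by taking $a=m_i$. ∎

### 4.2 The lower bound

A long column of $M=\Pi X$ need not have a small posterior variance for its coefficient, because the other columns can cancel or mask it. We therefore measure each column by a gauge determined by the others.

Let $M$ have $k$ rows and rank $d\ge2$. Put $\tau=(\theta d/k)^{1/p}$, where the constant $\theta\in(0,1)$ is fixed in Lemma 6. Define
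$$h_r(x)=x^2\max(|x|,r)^{p-2}=\min(|x|^p,r^{p-2}x^2).$$
For a given $j$, put $r_i=\max(\rho_i,\tau)$ and
$$\Phi_j(z)=\min_{b\in\mathbb R^{d-1}}\Big\{\sum_{i=1}^kh_{r_i}\big((z+M^{(j)}b)_i\big)+|b|^2\Big\}.$$
The function $\Phi_j$ does not depend on column $j$. At that column its value is
$$\Phi_j(Me_j)=\min_{b\in\mathbb R^d,\ b_j=1}\Big\{\sum_ih_{r_i}(m_i\cdot b)+|b-e_j|^2\Big\}.\tag{5}$$

**Lemma 6.** There are constants $\theta,c_0>0$ such that:

(a) $\Phi_j(Me_j)\lesssim1/\big((\Sigma^{-1}+I)^{-1}\big)_{jj}$ for every $j$.

(b) If at most $\theta d$ eigenvalues of $\Sigma$ lie outside $[\varsigma^2/4,4\varsigma^2]$, then $\Phi_j(Me_j)\ge c_0$ for at least $d/2$ indices $j$.

*Proof.* (a) The function $h_r(x)$ is nondecreasing in $|x|$ and nonincreasing in $r$. Replacing $|x|$ by $\max(|x|,|u_i|)$ and using Lemma 5 gives
$$h_{r_i}(x)\lesssim\sigma_i^{p-2}(x^2+u_i^2).$$
By Lemma 4, $\sum_i\sigma_i^{p-2}u_i^2\lesssim1$. Since $|b|\ge1$, the objective in (5) is $O(b^T(\Sigma^{-1}+I)b)$. Minimizing subject to $b_j=1$ proves (a).

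(b) By Lemma 4, at most $\theta d$ eigenvalues of $Q$ lie outside an interval $[1/C_1,C_1]$. Let $U$ be spanned by the eigenvectors whose eigenvalues lie inside. Put
$$E=\sum_{\sigma_i<\tau}\sigma_i^{p-2}m_im_i^T,\qquad\tilde E=Q^{-1/2}EQ^{-1/2}.$$
Then $\operatorname{tr}\tilde E\lesssim k\tau^p=\theta d$. Let $U'$ be spanned by the eigenvectors of $\tilde E$ with eigenvalue at most $1/(4C_1)$. The subspace
$$H=\{x\in U:\ Q^{-1/2}x\in U',\ \tilde EQ^{-1/2}x\in U\}$$
has codimension $O(\theta d)$. Choose $\theta$ so that this is at most $d/32$. Since $\sum_j\operatorname{dist}(e_j,H)^2$ equals the codimension, at least $d/2$ indices satisfy $\operatorname{dist}(e_j,H)\le1/4$.

Fix such a $j$, let $x$ be the projection of $e_j$ onto $H$, and put $w=Q^{-1}x$. The definition of $H$ and Lemma 4 give
$$w^TQw\le C_1,\qquad|Ew|=|Q^{1/2}\tilde EQ^{-1/2}x|\le1/4,\qquad|m_i\cdot w|\lesssim\sigma_i .$$
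Hence $|(Q-E)w-e_j|\le1/2$.

Consider $b$ with $b_j=1$. If $|b-e_j|>1/4$, the objective in (5) is at least $1/16$. Otherwise $|b|\le5/4$, and for every $\delta\in(0,1]$,
$$\frac38\le b^T(Q-E)w=\sum_{\sigma_i\ge\tau}\sigma_i^{p-2}(m_i\cdot b)(m_i\cdot w)\le\delta\,w^TQw+\frac C\delta\sum_{\sigma_i\ge\tau}h_{\sigma_i}(m_i\cdot b).$$
The last step uses the arithmetic–geometric mean inequality when $|m_i\cdot b|\le\sigma_i$, and $|m_i\cdot w|\lesssim\sigma_i$ otherwise. Taking $\delta=1/(8C_1)$ bounds the last sum below by a constant. For the rows in that sum, $r_i\lesssim\sigma_i$ by Lemma 5, so $h_{r_i}\gtrsim h_{\sigma_i}$. ∎

Next we describe the hard columns. For an integer $A\ge1$, a *multiscale vector* in $\mathbb R^{2^A}$ is drawn as follows. Choose $a$ uniformly from $\{0,\dots,A\}$, choose a uniformly random support of size $2^a$, and fill it with independent uniform entries $\pm2^{-a/p}$. Its $\ell_p$ norm is one.

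The following lemma says that a sketch which often keeps such a vector visible must sometimes inflate it.

**Lemma 7.** Fix a constant $K\ge1$, a gauge $\Phi=\Phi_j$ and vectors $z_1,\dots,z_{2^A}\in\mathbb R^k$. Let $Z=\sum_lx_lz_l$ for a multiscale vector $x$. Then, for some $C_2=C_2(p,K)$,
$$\mathbb P(\Phi(Z)\ge c_0)\le C_2L\big(\mathbb P(\Phi(Z)>K)+1/A\big).$$

*Proof.* Constants in this proof may depend on $K$. The function $h_r(x)$ is concave and nondecreasing in $x^2$ and vanishes at zero. Thus $\Phi$ is even, and for independent uniform signs,
$$\Phi(z+z')\le2\Phi(z)+2\Phi(z'),\qquad\mathbb E\,\Phi\Big(\sum_l\pm y_l\Big)\le\sum_l\Phi(y_l).\tag{6}$$
Also $\Phi(tz)\le t^p\Phi(z)$ for $0\le t\le1$.

If $h_r(x)\le4K$ and $r\ge\tau$, then either $|x|\le r$ or $|x|^p\le4K$. In both cases
$$h_r(tx)\le t^2r^{p-2}x^2\le t^2(4K/\tau^p)^{2/p-1}h_r(x).$$
Therefore $\Phi(z)\le4K$ implies, for integers $m\ge0$,
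$$\Phi(2^{-m/p}z)\le4K\,2^{-m}\omega_m,\qquad\omega_m=\min\big\{1,(2^{-m}4K/\tau^p)^{2/p-1}\big\}.\tag{7}$$
Because $p<2$, these weights decay geometrically after $O(L)$ steps. More precisely,
$$\sum_{m\ge0}\min(1,2^g\omega_m)\lesssim L+g\qquad(g\ge0).\tag{8}$$

Define the level of $z_l$ as the least integer $b\ge0$ with $\Phi(2^{-b/p}z_l)\le4K$. Let $f_b$ be $2^b$ times the fraction of vectors of level greater than $b$, and put $q_b=\min(1,f_b)$. Then $f_0\le1$ and $f_{b+1}\le2f_b$.

Given $a$, the support contains a vector of level greater than $a$ with probability between $q_a/2$ and $q_a$. In that case write $Z=Z'\pm y$ with $\Phi(y)>4K$. By (6),
$$4K<\Phi(2y)\le2\Phi(Z'+y)+2\Phi(Z'-y),$$
so at least one sign gives $\Phi(Z)>K$. Hence
$$\mathbb P(\Phi(Z)>K)\ge\frac1{4(A+1)}\sum_{a=0}^Aq_a.\tag{9}$$

For $b\ge0$, the fraction of vectors of level $b+1$ is at most $2^{-b}f_b$. Apply (6), (7) and Markov's inequality to the terms of level at most $a$. This gives
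$$\mathbb P(\Phi(Z)\ge c_0\mid a)\lesssim q_a+\omega_a+\min\Big(1,\sum_{b<a}f_b\,\omega_{a-1-b}\Big).\tag{10}$$

To sum the last term over $a$, split $\{0,\dots,A\}$ into single indices with $f_b\le1$ and maximal runs on which $f_b>1$, and use subadditivity of $\min(1,\cdot)$. By (8), a single index contributes $O(Lq_b)$.

A run $J$ of length $g$ is preceded by an index with $f_b\le1$, so $\sum_{b\in J}f_b\le2^{g+1}$. It contributes at most
$$g+\sum_{m\ge0}\min(1,2^{g+1}\omega_m)\lesssim Lg=L\sum_{b\in J}q_b .$$
Thus the sum of (10) over $a$ is $O(L(1+\sum_bq_b))$. Divide by $A+1$ and use (9). ∎

We can now prove our main result.

**Theorem 8.** Let $1\le p<2$, $k\ge d$, $L\le cd$ and $n\ge de^{CL}$. For every distribution of $\Pi\in\mathbb R^{k\times n}$ there is an $X\in\mathbb R^{n\times d}$ with $\Sigma_X=\varsigma^2I$ such that
$$\mathbb P\Big(\mathcal W_2^2(\pi_X,\pi_{\Pi X})\ge\frac cL\operatorname{tr}\Sigma_X\Big)>\frac12 .$$

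*Proof.* Let the columns of $X$ be independent multiscale vectors on $d$ disjoint blocks of $2^A$ coordinates, with $A=O(L)$ chosen below. Any remaining rows are zero. Then $\|X\beta\|_p=\|\beta\|_p$, so $\Sigma_X=\varsigma^2I$.

Put $\varepsilon^2=c/L$ and suppose that the claim fails. By averaging, there is a fixed $\Pi$ for which the event
$$G=\{\mathcal W_2^2(\pi_X,\pi_{\Pi X})<\varepsilon^2\varsigma^2d\}$$
has probability at least $1/2$ over $X$. There are finitely many possible $X$, and the inequality is strict. After a small perturbation of $\Pi$ we may therefore assume that $M=\Pi X$ always has rank $d$.

An eigenvector of $\Sigma_M$ with eigenvalue $\mu$ contributes at least $(\sqrt\mu-\varsigma)^2$ to the cost of any coupling. On $G$, at most $m=4\varepsilon^2d$ eigenvalues thus lie outside $[\varsigma^2/4,4\varsigma^2]$. For $c\le\theta/4$, Lemma 6(b) applies on $G$.

Let $G_j$ be the event that $\Sigma_{M^{(j)}}^{-1}$ has at most $m$ eigenvalues above a constant $C_3$. By Lemma 5 and Cauchy interlacing, we can choose $C_3$ so that $G\subseteq G_j$ for every $j$. Consequently
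$$\sum_j\mathbb P\big(G_j,\ \Phi_j(Me_j)\ge c_0\big)\ge d/4.\tag{11}$$

Conversely, if any $G_j$ occurs, the same two facts show that $\Sigma_M^{-1}$ has at most $m+1$ eigenvalues above a constant $C_4$. Let $P$ project onto their eigenvectors. Then
$$(\Sigma_M^{-1}+I)^{-1}\succeq\frac{I-P}{1+C_4},$$
and at most $2(m+1)$ diagonal entries of $P$ exceed $1/2$. By Lemma 6(a), there is a constant $K\ge1$ such that, for every outcome,
$$\#\{j:\ G_j\text{ occurs and }\Phi_j(Me_j)>K\}\le2(m+1).\tag{12}$$

Both $G_j$ and $\Phi_j$ are determined by the columns of $X$ other than $j$. Condition on these and apply Lemma 7 to the columns of $\Pi$ in block $j$. Summing over $j$, we obtain from (11) and (12) that
$$d/4\le C_2L\big(2(m+1)+d/A\big).$$
Take $A=\lceil8C_2L\rceil$. Then $1\le16C_2(4\varepsilon^2L+L/d)\le80C_2c$, which is false for small $c$. ∎

### 4.3 Embedding the likelihood at the optimal rate

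Let $\Pi$ now be the stable sketch. Replacing $X$ by $X\Sigma_X^{1/2}$, we may assume that $\Sigma_X=I$, so $\mathcal W_X=\mathcal W_2$. By Lemma 4, the rows $x_j$ of $X$ satisfy
$$\sum_j|x_j|^{p-2}x_jx_j^T\asymp I,\qquad\sum_j|x_j|^p\asymp d.\tag{13}$$
Put $\xi_i=X^TS^i$. Let $M_t$ consist of the rows $(1-t)^{1/p}x_j$ followed by the rows $(t\lambda)^{1/p}\xi_i$, and let $M_t^-$ omit the last row. The measures $\pi_{M_t}$ interpolate between $\pi_X$ and $\pi_{\Pi X}$.

**Lemma 9.** Let $k\ge Cd\log^2(2d)$. There is an event $\mathcal G$, determined by $S^1,\dots,S^{k-1}$ and of probability at least $1-e^{-L}$, on which
$$\Sigma_{M_t}\lesssim I\quad\text{and}\quad\Sigma_{M_t^-}\lesssim I\qquad(0\le t\le1).$$
For $t\le1/2$ these bounds hold for every outcome.

*Proof.* Let $\xi=\sum_jS_jx_j$ and $r^p\ge C_5d$ with $C_5$ large. Consider the disjoint events
$$B_j=\Big\{r<|S_jx_j|\le2r,\quad\max_{l\ne j}|S_lx_l|\le r,\quad\Big|\sum_{l\ne j}S_lx_l\Big|\le r/2\Big\}.$$
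By (2), (13) and Lemma 3, $\mathbb P(B_j)\gtrsim|x_j|^p/r^p$. The event $B_j$ is invariant under a change of sign of $S_j$, so
$$\mathbb E[\xi\xi^T\mathbf 1_{B_j}]\succeq\mathbb E[S_j^2\mathbf 1_{B_j}]\,x_jx_j^T\gtrsim r^{2-p}|x_j|^{p-2}x_jx_j^T .$$
On $B_j$ we have $r/2<|\xi|\le5r/2$. By (13), this shell contributes $\gtrsim I$ to the mean of $|\xi|^{p-2}\xi\xi^T$.

There are $\gtrsim L$ disjoint such shells in the region $|\xi|^p\le\sqrt{kd}$. Apply (F4) to the summands restricted to this region. Since $\lambda kL\asymp1$, the event
$$\mathcal G=\Big\{\lambda\sum_{i<k}|\xi_i|^{p-2}\xi_i\xi_i^T\succeq cI\Big\}$$
fails with probability at most $d\exp(-cL\sqrt{k/d})\le e^{-L}$.

In each case of the statement, the rows of the matrix in question therefore satisfy $\sum_i|m_i|^{p-2}m_im_i^T\gtrsim I$. Since $\sigma_i^2\le\|\Sigma\|\,|m_i|^2$, Lemma 4 gives
$$\|\Sigma\|^{p/2-1}I\lesssim Q\lesssim\Sigma^{-1}.$$
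Evaluating at a top eigenvector of $\Sigma$ yields $\|\Sigma\|\lesssim1$. ∎

**Theorem 10.** Let $1\le p<2$ and $k\ge Cd\log^2(2d)$. For every $n$ and every $X\in\mathbb R^{n\times d}$ of rank $d$, the stable sketch satisfies, with probability at least $0.9$,
$$\mathcal W_X^2(\pi_X,\pi_{\Pi X})\le Cd/L .$$

*Proof.* Use Lemma 2 with $V(\beta)=\|X\beta\|_p^p$ and $V'(\beta)=\|\Pi X\beta\|_p^p$. Write $\langle\cdot\rangle_t$ for the mean under $\pi_t$, and put $v_t=\langle V\rangle_t$. Both potentials are $p$-homogeneous, so
$$(1-t)v_t+t\langle V'\rangle_t=d/p,\qquad F'(t)=\langle V-V'\rangle_t=(v_t-d/p)/t.\tag{14}$$
We estimate $v_t$ by removing one row of the sketch.

Fix $t>0$ and the first $k-1$ rows, and assume that $t\le1/2$ or that $\mathcal G$ holds. Let $\langle\cdot\rangle^-$ be the mean under $\pi_{M_t^-}$, and set
$$v^-=\langle V\rangle^-,\quad U=t\lambda|\xi_k\cdot\beta|^p,\quad a=\langle U\rangle^-,\quad g=\langle U\rangle_t=\frac{\langle Ue^{-U}\rangle^-}{\langle e^{-U}\rangle^-}.$$
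Lemma 9 and (13) give $v^-,v_t\lesssim d$. By (F1) and Minkowski's inequality, $\langle U^2\rangle^-\lesssim a^2$ and $\langle V^2\rangle^-\lesssim d^2$. We claim that
$$|g-\min(a,1)|\lesssim\min(a,1)^2,\qquad|v_t-v^-|\lesssim d\min(a,1).\tag{15}$$

For the first bound, $a-\langle U^2\rangle^-\le g\le a$, which settles $a\le1$. Moreover, the density of $\xi_k\cdot\beta$ under $\pi_{M_t^-}$ is even and nonincreasing on $[0,\infty)$. Hence $g$ is at most its value for a flat density, which is $1/p$. This settles $a>1$.

The second bound is immediate for $a>1$. For $a\le1$ it follows from
$$v_t-v^-=\frac{\operatorname{Cov}^-(V,e^{-U})}{\langle e^{-U}\rangle^-},$$
Cauchy–Schwarz and $\langle e^{-U}\rangle^-\ge e^{-1}$.

Let $\mathbb E_k$ denote expectation over the last row. By (F1), Lemma 3 applies to the seminorm $N(s)=(\langle|s\cdot X\beta|^p\rangle^-)^{1/p}$. Here $\sum_jN(e_j)^p=v^-$ and $x=t\lambda v^-\le Ce^{-\ell}\le1$. Put $\Delta_t=t\log(e/t)\,d/\ell$. From (3), (15) and the choice of $\lambda$,
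$$k\,\mathbb E_kg=\frac{tv^-}\ell\Big(\ell+\log\frac d{tv^-}+O(1)\Big)=tv^-+O(\Delta_t),$$
where we used $v^-|\log(d/v^-)|\lesssim d$. Likewise $\mathbb E_k|v_t-v^-|\lesssim(d/k)(td+\Delta_t)\lesssim\Delta_t$. Therefore
$$k\,\mathbb E_kg=t\,\mathbb E_kv_t+O(\Delta_t).\tag{16}$$

The rows are exchangeable, so $k\,\mathbb Eg=t\,\mathbb E\langle V'\rangle_t$. For $t\le1/2$, equations (14) and (16) now give
$$|\mathbb EF'(t)|\lesssim\log(e/t)\,d/\ell .$$
For $t=1$, nonnegativity of $g$ gives $\mathbb E[v_1\mathbf 1_{\mathcal G}]\le d/p+O(d/\ell)$. Also $|F'(1/2)|\lesssim d$ always, and $\mathbb P(\mathcal G^c)\lesssim1/\ell$. Since $F'$ is nondecreasing, these estimates imply for every $i\ge1$ that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\big(F'(2^{1-i})-F'(2^{-i})\big)\big]\lesssim i\,d/\ell .$$
Cauchy–Schwarz on each dyadic interval yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^1\sqrt{F''}\Big]\lesssim\sum_{i\ge1}\sqrt{2^{-i}\,i\,d/\ell}\lesssim\sqrt{d/L}.$$
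Lemmas 2 and 9 and Markov's inequality complete the proof. ∎

Theorems 8 and 10 together give the following.

**Corollary 11.** Let $1\le p<2$.

(a) If $Cd\log^2(2d)\le k\le e^{cd}$ and $n\ge k^C$, the optimal shape error of an oblivious sketch with $k$ rows is $\Theta(1/\sqrt{\log(k/d)})$.

(b) If $\varepsilon\le c$, $d\ge\varepsilon^{-2}$ and $n\ge de^{C/\varepsilon^2}$, the least number $k^*$ of rows permitting shape error at most $\varepsilon$ satisfies
$$d\,e^{c/\varepsilon^2}\le k^*\le d\log^2(2d)\,e^{C/\varepsilon^2}.$$

### 4.4 Bayesian regression with a residual

In this subsection $1<p<2$. A residual can widen the posterior, and we first bound this effect.

**Lemma 12.** $\operatorname{Cov}(\pi_{M,y})\lesssim(1+\|y\|_p)^{2-p}\,\Sigma_M$.

*Proof.* Taylor's formula with integral remainder gives
$$\psi(x+\Delta)-\psi(x)-\psi'(x)\Delta\asymp h_{|x|}(\Delta)\le|\Delta|^p.\tag{17}$$
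Let $V_s(\beta)=\|M\beta-sy\|_p^p$ and $\phi(s)=-\log\int e^{-V_s}$. This function is even, and it is convex by (F1). Thus $\phi'(1)\ge0$.

Jensen's inequality, (17) and the symmetry of $\pi_M$ give
$$\phi(1)-\phi(0)\le\mathbb E_{\pi_M}(V_1-V_0)\lesssim\|y\|_p^p.$$
Again by (17), $\mathbb E_{\pi_{M,y}}(V_0-V_1)\le-\phi'(1)+C\|y\|_p^p$. Adding the two bounds gives $\mathrm{KL}(\pi_{M,y}\,|\,\pi_M)\lesssim\|y\|_p^p$.

Take the coupling $\beta^0\sim\pi_M$, $\beta\sim\pi_{M,y}$ from (F3). Put $z=M\beta^0$, $\Delta=M(\beta-\beta^0)$ and $\zeta=M\beta-y$. With $\eta_i=|y_i|+|\Delta_i|\mathbf 1_{\{|\Delta_i|>|z_i|\}}$, estimate (17) shows that
$$|\zeta_i|\le2|z_i|+\eta_i,\qquad\mathbb E\|\eta\|_p^p\lesssim\|y\|_p^p .$$

Let $v^T\Sigma_Mv=1$ and $w_i=\sigma_i^{p-2}m_i^TQ^{-1}v$, so that $\sum_iw_im_i=v$. Lemma 4 gives $\sum_iw_i^2\sigma_i^{2-p}\lesssim1$ and $|w_i|\lesssim\sigma_i^{p-1}$. Together these imply $\|w\|_q\lesssim1$ for $q=p/(p-1)$.

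For any positive numbers $t_i$, Cauchy–Schwarz gives $v^T(\sum_it_im_im_i^T)^{-1}v\le\sum_iw_i^2/t_i$. Hence (F2) and Hölder's inequality yield
$$\operatorname{Var}(v\cdot\beta)\lesssim\mathbb E\sum_iw_i^2|\zeta_i|^{2-p}\lesssim\sum_iw_i^2\sigma_i^{2-p}+\|w\|_q^2\,\mathbb E\|\eta\|_p^{2-p}\lesssim1+\|y\|_p^{2-p}.\qquad∎$$

**Theorem 13.** Let $1<p<2$ and $k\ge(2d)^C$. Let $X$ have rank $d$, let $Y\in\mathbb R^n$ be arbitrary, and put $R=\min_\beta\|X\beta-Y\|_p$. With probability at least $0.9$, the stable sketch satisfies
$$\mathcal W_X^2(\pi_{X,Y},\pi_{\Pi X,\Pi Y})\le C\,\frac{\log(d\log k)}{\log k}\,(d+R^p)(1+R)^{2-p}.$$

*Proof.* Assume that $\Sigma_X=I$, and translate $\beta$ so that $\|Y\|_p=R$. Put $V=\|X\beta-Y\|_p^p$ and $V'=\|\Pi(X\beta-Y)\|_p^p$. Let $\delta=C_6\log(d\log k)/\log k$ with $C_6$ large. The assumption on $k$ ensures $\delta\le1/2$.

The sets $\{s:|s\cdot\zeta|>1\}$, with $\zeta$ in the column space of $[X,Y]$, have VC dimension $O(d)$. By (F5) and (2), with probability $0.99$ all such $\zeta$ with $\|\zeta\|_p=1$ satisfy
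$$\frac1k\sum_i|S^i\cdot\zeta|^p\ge\int_1^{1/\gamma}\Big(\frac\kappa u-\frac C{u^2}-C\sqrt{\gamma/u}\Big)du\ge\kappa\log(1/\gamma)-C .$$
Thus $V'\ge(1-\delta)V$ everywhere.

Next take any fixed seminorm as in Lemma 3. With probability $0.99$, none of the variables $N(S^i)^p/v$ exceeds $Ck$. Truncated there, each has mean $\kappa\log k+O(1)$ and variance $O(k)$. Chebyshev's inequality therefore gives $\lambda\sum_iN(S^i)^p\le(1+\delta)v$ with probability $0.98$.

Apply this to $N(s)^p=\langle|s\cdot(X\beta-Y)|^p\rangle_0$ and, if $Y\ne0$, to $N(s)=|s\cdot Y|$. We obtain
$$\langle V'\rangle_0\le(1+\delta)\langle V\rangle_0,\qquad\|\Pi Y\|_p^p\le2R^p .$$
With probability at least $0.9$, all these events and $\mathcal G$ occur together.

Convexity and integration by parts give $\langle V\rangle_0\le V(0)+\langle\nabla V\cdot\beta\rangle_0=R^p+d$. In the same way $\langle V'\rangle_1\le2R^p+d$. Hence
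$$\int_0^1F''=\langle V-V'\rangle_1+\langle V'-V\rangle_0\lesssim\delta(d+R^p).$$
Finally, $\pi_t=\pi_{M_t,y_t}$ for a vector with $\|y_t\|_p^p\le2R^p$. Lemmas 9 and 12 give $\|\operatorname{Cov}\pi_t\|\lesssim(1+R)^{2-p}$. Apply Lemma 2 and Cauchy–Schwarz. ∎

For $\varepsilon\le1/2$, a sketch with $k=(d/\varepsilon)^{O(1/\varepsilon^2)}$ rows thus achieves $\mathcal W_X^2\le\varepsilon^2(d+R^p)(1+R)^{2-p}$. Setting $p=2$ in this expression gives, up to a constant, bound (1) in standardized coordinates. The case $R=0$ is subject to Theorem 8. For $d=\lceil\varepsilon^{-2}\rceil$ and large $n$, this value of $\log k$ is therefore optimal up to a factor $O(\log(1/\varepsilon))$.

## 5 Conclusion

The polynomial sketch size of Geppert et al. does not survive replacing Gaussian errors by $\ell_p$ errors with $1\le p<2$. In the range of Corollary 11, the shape error decays only as $1/\sqrt{\log(k/d)}$, and a suitably normalized stable matrix attains this rate.

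The lower bound concerns fitting the original likelihood to an oblivious linear sketch. It does not cover data-dependent sampling or other ways of decoding a sketch. Our upper bounds use a flat prior and standardized coordinates. We have not obtained the exact trace term of (1) for anisotropic posteriors, the optimal dependence on $d$ in the presence of a residual, or a bound with residual for $p=1$.
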